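# Best constants in the $L^p$ maximal inequalities for the Ornstein-Uhlenbeck process for $p\ge 6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graversen and Peskir ($p=1$) and Jia and Zhao (all $p>0$) proved two-sided $L^p$ maximal inequalities for the Ornstein-Uhlenbeck process, with constants that do not depend on the friction. We ask whether the best constants are those of the frictionless case, that is, of the Burkholder-Davis-Gundy (BDG) inequality. We prove that they are when $p\ge6$. For the lower inequality $p\ge5$ suffices, and the constant is explicit. For $p=2$ the best lower constant is strictly smaller than the BDG constant. For every $p>0$, each BDG constant is retained exactly when the rate inside the logarithm lies on one side of a finite positive threshold. As a corollary, for $p\ge6$ we obtain a sharp inequality of iterated logarithm type for continuous local martingales.

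**Keywords**: best constant, Burkholder-Davis-Gundy inequality, law of the iterated logarithm, optimal stopping

**AMS Subject Classifications**: 60E15, 60G40, 60G44, 60J60

## 1 Introduction

The velocity of a Brownian particle with friction $\alpha>0$ is modelled by the Ornstein-Uhlenbeck process
$$dX_t=-\alpha X_t\,dt+dW_t,\qquad X_0=0.\tag{1.1}$$
Throughout, $Z^*_t=\sup_{s\le t}|Z_s|$ for any process $Z$, and $q=p/2$.

Without friction, the size of $X^*$ at a stopping time is given by the BDG inequality [11]. Let $a_p$ and $A_p$ be the best constants such that
$$a_p\,\mathbb E[M]_\tau^{q}\le \mathbb E(M^*_\tau)^p\le A_p\,\mathbb E[M]_\tau^{q}\tag{1.2}$$
for all continuous local martingales $M$ vanishing at zero and all stopping times $\tau$. Davis [4] found the best constants when $M^*_\tau$ is replaced by $|M_\tau|$, and his result also determines $a_p$ for $p\ge2$. In particular $a_2=1$. Schachermayer and Stebegg [12] found numerically that $1/a_1\approx1.27267$. We know of no formula for $A_p$ other than Doob's $A_2=4$.

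With friction, the maximum grows logarithmically. Graversen and Peskir [5] proved for $p=1$, and Jia and Zhao [6] for every $p>0$, that
$$\frac{c_p}{\alpha^{q}}\,\mathbb E\log^{q}(1+\alpha\tau)\le \mathbb E(X^*_\tau)^p\le \frac{C_p}{\alpha^{q}}\,\mathbb E\log^{q}(1+\alpha\tau),\tag{1.3}$$
with positive constants independent of $\alpha$. Peskir [10] and Chen, Chen, Cheng and Jia [3] obtained inequalities of this type for many other diffusions. These works rest on Lenglart's domination principle or on good $\lambda$ inequalities, and they do not identify the best constants. Sharp bounds on the expected maximum of a diffusion in terms of $\mathbb E\tau$ are surveyed in [8]. To our knowledge, neither best constant in (1.3) has been determined for any $p$.

From now on $c_p$ and $C_p$ denote these best constants. Letting $\alpha\to0$ shows that $c_p\le a_p$ and $C_p\ge A_p$. This raises the question of the present paper: *does friction change the best constants at all?* There is no evident monotonicity, since friction reduces the maximum and the clock at the same time.

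We show that both constants are unchanged for $p\ge6$, while the lower one changes at $p=2$. The proof that $C_p=A_p$ averages (1.2) over an exponentially distributed horizon and does not need the value of $A_p$. The proof that $c_p=a_p$ applies a modification of Davis's special function to a process of Azéma-Yor type. At $p=2$, a stopping rule that waits for an unusually long excursion below the running maximum beats the Brownian constant.

## 2 Results

The process $W$ in (1.1) is a Brownian motion on an arbitrary filtered probability space, and best constants are taken over all such spaces. Let
$$F(z)={}_1F_1\!\left(-q;\tfrac12;\tfrac z2\right),$$
which is the entire solution of
$$2zF''+(1-z)F'+qF=0,\qquad F(0)=1.\tag{2.1}$$
Define $\nu_p>0$ by requiring that $\nu_p^2$ be the smallest positive zero of $F$. Our main result is the following.

**Theorem 2.1.** If $p\ge6$, then $C_p=A_p$. If $p\ge5$, then $c_p=a_p=\nu_p^p$. Thus for $p\ge6$, any $\alpha>0$ and any stopping time $\tau$,
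$$\frac{\nu_p^p}{\alpha^{q}}\,\mathbb E\log^{q}(1+\alpha\tau)\le \mathbb E(X^*_\tau)^p\le \frac{A_p}{\alpha^{q}}\,\mathbb E\log^{q}(1+\alpha\tau),$$
and neither constant can be improved.

For example, $c_6=z^3\approx0.055$, where $z$ is the smallest root of $z^3-15z^2+45z-15$. The theorem gives a sharp form of the martingale inequalities in [5, 6].

**Corollary 2.2.** Let $p\ge6$ and $\Lambda(t)=2\log\big(1+\frac12\log(1+t)\big)$. For any continuous local martingale $M$ vanishing at zero and any stopping time $\tau$,
$$\nu_p^p\,\mathbb E\Lambda([M]_\tau)^{q}\le\mathbb E\sup_{t\le\tau}\frac{|M_t|^p}{(1+[M]_t)^{q}}\le A_p\,\mathbb E\Lambda([M]_\tau)^{q}.$$
Both constants are best possible.

*Proof.* Write $M_t=B_{[M]_t}$ for a Brownian motion $B$. The process $e^{-t/2}B_{e^t-1}$ solves (1.1) with $\alpha=1/2$, and $\log(1+[M]_\tau)$ is a stopping time of the time-changed filtration. So Theorem 2.1 gives the inequalities. If we apply them to $\varepsilon M$, divide by $\varepsilon^p$ and let $\varepsilon\downarrow0$, monotone convergence returns (1.2). Hence the constants are optimal. ∎

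For $p\ge6$, the BDG inequality with its best constants is therefore a limiting case of the iterated logarithm inequality. The next result shows that some restriction on $p$ is necessary in Theorem 2.1.

**Theorem 2.3.** We have $c_2<a_2=1$.

To describe what remains true for all exponents, put $g_\beta(t)=\beta^{-1}\log(1+\beta t)$ for $\beta>0$. Let $c_p(\beta)$ and $C_p(\beta)$ be the best constants in
$$c_p(\beta)\,\mathbb Eg_{\alpha\beta}(\tau)^q\le\mathbb E(X^*_\tau)^p\le C_p(\beta)\,\mathbb Eg_{\alpha\beta}(\tau)^q.$$
By scaling they do not depend on $\alpha$. The case $\beta=1$ is (1.3).

**Theorem 2.4.** For every $p>0$ there exist $\beta_p^-,\beta_p^+\in(0,\infty)$ such that
$$c_p(\beta)=a_p\iff\beta\ge\beta_p^-,\qquad\qquad C_p(\beta)=A_p\iff\beta\le\beta_p^+.$$

This resembles the threshold found by Brezis and Marcus [2] for Hardy's inequality. Theorems 2.1 and 2.3 say that $\beta_p^+\ge1$ for $p\ge6$, that $\beta_p^-\le1$ for $p\ge5$, and that $\beta_2^->1$. We do not decide whether $C_p=A_p$ for $p<6$, or whether $c_p=a_p$ for $p<5$, $p\ne2$.

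## 3 Proof of Theorem 2.1

By monotone convergence, it is enough to prove inequalities for bounded stopping times. For these, the formula $X_t=W_t-\alpha\int_0^te^{-\alpha(t-s)}W_s\,ds$ gives $|X^*_\tau-W^*_\tau|\le\alpha\tau W^*_\tau$. Letting $\alpha\to0$, we obtain
$$c_p(\beta)\le a_p,\qquad C_p(\beta)\ge A_p\qquad(p,\beta>0).\tag{3.1}$$
In the rest of the paper $\alpha=1$, and
$$L=\tfrac12\partial_x^2-x\partial_x,\qquad \ell(t)=\log(1+t),\qquad v(t)=\tfrac12(1-e^{-2t}),\qquad G(t)=\int_0^tq\,v(s)^{q-1}ds.$$

The upper inequality needs four lemmas. The first one loses nothing at small times.

**Lemma 3.1.** For any $p>0$ and any stopping time $\tau$, we have $\mathbb E(X^*_\tau)^p\le A_p\,\mathbb EG(\tau)$.

*Proof.* The process $M_t=e^tX_t$ is a martingale with $[M]_t=e^{2t}v(t)$. For $t\le\tau$,
$$|X_t|^p\le e^{-pt}(M_t^*)^p\le\int_0^\infty pe^{-pr}(M^*_{\tau\wedge r})^p\,dr.$$
Take the supremum over $t$ and apply (1.2) at each $\tau\wedge r$. This gives
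$$\mathbb E(X^*_\tau)^p\le A_p\,\mathbb E\int_0^\infty pe^{-pr}[M]^q_{\tau\wedge r}\,dr=A_p\,\mathbb E\int_0^\tau e^{-ps}\,d\big([M]_s^q\big)=A_p\,\mathbb EG(\tau).\qquad∎$$

Since $G$ grows linearly, large times need a separate estimate.

**Lemma 3.2.** Let $p>0$ and $K_p=(1-e^{-10})^{-p}\big(4^q+2^q\Gamma(q+1)\big)$. For any $R\ge10$ and any bounded stopping time $\tau$,
$$\mathbb E(X^*_\tau)^p\le\mathbb E(X^*_{\tau\wedge2R})^p+K_p\,\mathbb E[\ell(\tau)^q;\tau>R].$$

*Proof.* Let $Z_t=X_t-e^{-(t-R)}X_R$ for $t\ge R$, and $Z_t=0$ for $t<R$. After time $R$, this is an Ornstein-Uhlenbeck process starting from zero and independent of $\mathscr F_R$. If $X^*_\tau>X^*_{\tau\wedge2R}$, the maximum is attained after time $2R$, so $X^*_\tau\le e^{-R}X^*_\tau+Z^*_\tau$. Hence
$$(X^*_\tau)^p\le(X^*_{\tau\wedge2R})^p+(1-e^{-10})^{-p}(Z^*_\tau)^p.$$

We have $Le^{x^2/2}=\frac12(1-x^2)e^{x^2/2}\le\frac12$. By Itô's formula, $\mathbb P(X_t^*\ge x)\le(1+t/2)e^{-x^2/2}$. Applying this to $Z$ over a time span $e^{x^2/4}-1$, we get for $x>0$
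$$\mathbb P(Z^*_\tau\ge x)\le\mathbb P\big(\ell(\tau)>x^2/4,\ \tau>R\big)+e^{-x^2/4}\,\mathbb P(\tau>R).$$
Integration against $px^{p-1}dx$ yields
$$\mathbb E(Z^*_\tau)^p\le4^q\,\mathbb E[\ell(\tau)^q+\Gamma(q+1);\tau>R].$$
The lemma follows because $\ell(\tau)>2$ on $\{\tau>R\}$. ∎

**Lemma 3.3.** If $p\ge6$, then $K_p\le0.45A_p$.

*Proof.* The stopping time $\tau=\inf\{t:W_t=t-\varepsilon\}$ has density $\varepsilon(2\pi t^3)^{-1/2}e^{-(t-\varepsilon)^2/(2t)}$, and $A_p\ge\mathbb E|\tau-\varepsilon|^p/\mathbb E\tau^q$. Letting $\varepsilon\downarrow0$ gives
$$A_p\ge2^q\,\frac{\Gamma(2q-\frac12)}{\Gamma(q-\frac12)}\ge(2q-1)(2q+1)(2q+3)^{q-2}.$$
The second step uses $\Gamma(2q-\frac12)\ge\Gamma(q+\frac52)(q+\frac32)^{q-3}$, which follows from log-convexity.

Next, $2^q\Gamma(q+1)\le(q+1)^q$ for $q\ge3$. Indeed, this holds at $q=3$, and the logarithmic derivatives are ordered because $(\log\Gamma)'(q+1)<\log(q+1)$ and $\log2<q/(q+1)$. So $K_p\le2(1.0001)^q(q+1)^q$, and
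$$\frac{K_p}{A_p}\le\frac{2(q+1)^3}{(2q-1)(2q+1)(2q+3)}\cdot2^{3-q}(1.0001)^q.$$
Both factors decrease in $q$. At $q=3$ their product is $\frac{128}{315}(1.0001)^3<0.45$. ∎

**Lemma 3.4.** If $p\ge6$, then $G\le\ell^q$ on $[0,10]$ and $G\le0.55\,\ell^q$ on $[10,20]$.

*Proof.* We first show that $v\le\ell e^{-\ell/2}$ on $[0,10]$. Both sides vanish at $t=0$. While $\ell\le1$, the bounds $1-\ell/2\ge e^{-\ell/2-\ell^2}$ and $t\ge\ell+\ell^2/2$ give
$$\frac d{dt}\big(\ell e^{-\ell/2}\big)=(1-\ell/2)e^{-3\ell/2}\ge e^{-2\ell-\ell^2}\ge e^{-2t}=v'.$$
While $1\le\ell\le4$, we have $\ell e^{-\ell/2}\ge\min(e^{-1/2},4e^{-2})>\frac12>v$. Since $q\ge3$, it follows that $v^{q-1}\le\ell^{q-1}e^{-\ell}=\ell^{q-1}\ell'$. Integration proves the first claim.

On $[10,20]$ we have $G(t)\le q2^{1-q}t$ and $\ell>2$, so
$$\frac{G(t)}{\ell^q}\le\frac{3t}{4\ell^3}\cdot\frac q3\,4^{3-q}\le\frac{3t}{4\ell^3}.$$
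The function $\ell^3$ is concave on this interval, with $\ell(10)^3>13.7$ and $\ell(20)^3>28$. Hence $3t/4\le0.55\,\ell^3$ there. ∎

We turn to the lower inequality. Let $\lambda_1(s)<\lambda_2(s)<\cdots$ be the eigenvalues of $-L$ on even functions on $[-s,s]$ that vanish at the endpoints. They are continuous and strictly decreasing in $s$, and $\lambda_1$ takes every positive value. The operator $-L$ is conjugate to $-\frac12\partial_x^2+\frac12(x^2-1)$, whose even eigenvalues on $\mathbb R$ are $0,2,4,\dots$. With $\mu_k(s)=\pi^2(2k-1)^2/(8s^2)$, the min-max principle gives
$$\max\big(\mu_k(s)-\tfrac12,\ 2k-2\big)\le\lambda_k(s)\le\mu_k(s)+\tfrac12(s^2-1).\tag{3.2}$$

Fix $p\ge5$ and write $\nu=\nu_p$. The function $\varphi(x)=F(2x^2)$ satisfies $L\varphi=-p\varphi$, so $\lambda_1(\nu/\sqrt2)=p$. Since $\lambda_1(\frac12)<5$ by (3.2), we have
$$\nu^2\le\tfrac12.\tag{3.3}$$
On $(0,\nu^2)$, equation (2.1) and its derivative give
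$$(z^{1/2}e^{-z/2}F')'=-\tfrac q2z^{-1/2}e^{-z/2}F,\qquad(z^{3/2}e^{-z/2}F'')'=-\tfrac{q-1}2z^{1/2}e^{-z/2}F'.$$
Hence $F'<0<F''$ on $(0,\nu^2]$. Put $\kappa=-q\nu^{p-2}/F'(\nu^2)>0$. Davis's function [4], written in the squared space variable $y$, is
$$D(y,h)=\begin{cases}\kappa h^qF(y/h),&y\le\nu^2h,\\ \nu^ph^q-y^q,&y>\nu^2h.\end{cases}$$
The choice of $\kappa$ makes it $C^1$. We subtract a term that depends on the squared maximum $m$. For $0\le y\le m\le h$ with $m>0$, let
$$U(y,m,h)=D(y,h)-q\theta\,m^{q-3}(m-y)\xi^2,\qquad\xi=(y-\nu^2h)_+,\quad\theta=\frac{\nu^p}{(1-\nu^2)^2}.$$

**Lemma 3.5.** For $p\ge5$, the function $U$ has the following properties.

(a) $U\ge\nu^ph^q-m^q$ and $U_h\ge0$.

(b) $U_h+U_y+wU_{yy}\le0$ whenever $0\le w\le2y$ and $y\ne\nu^2h$.

(c) $U_m\le0$ when $y=m$, and $U_m+U_h=0$ when $y=m=h$.

*Proof.* First let $z=y/h\le\nu^2$, so that $U=D$. The function $\kappa F(z)+z^q-\nu^p$ is convex on $[0,\nu^2]$ and vanishes with its derivative at $\nu^2$. It is therefore nonnegative, and $D\ge\nu^ph^q-y^q$. Also $D_h=\kappa h^{q-1}(qF-zF')\ge0$. This proves (a). Part (b) holds because $D_{yy}\ge0$ and, by (2.1), $D_h+D_y+2yD_{yy}=0$.

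Now let $y>\nu^2h$. Then $\nu^2m<y\le m$ and $\xi\le(1-\nu^2)y$. Treating $q\ge3$ and $\frac52\le q<3$ separately, we find $\nu^pm^{q-3}\le\nu^5y^{q-3}$. Together with (3.3), this gives
$$\theta m^{q-3}\xi^2\le\nu^5y^{q-1},\qquad\theta m^{q-3}\xi\le2\nu^5y^{q-2}.$$
So the subtracted term is at most $qy^{q-1}(m-y)\le m^q-y^q$. It is also decreasing in $h$, and (a) follows. Moreover,
$$U_h+U_y\le q\big(\nu^ph^{q-1}-y^{q-1}+\theta m^{q-3}\xi^2\big)\le qy^{q-1}(\nu^2-1+\nu^5)\le0,$$
$$U_{yy}\le-q(q-1)y^{q-2}+4q\theta m^{q-3}\xi\le qy^{q-2}(8\nu^5-q+1)\le0,$$
since $8\nu^5\le\sqrt2<q-1$. This proves (b).

Finally, $U_m=-q\theta m^{q-3}\xi^2$ when $y=m$. If also $h=m$, this equals $-q\nu^pm^{q-1}=-U_h$. ∎

*Proof of Theorem 2.1.* For $p\ge6$, Lemmas 3.1 to 3.4 with $R=10$ give
$$\mathbb E(X^*_\tau)^p\le A_p\,\mathbb E\big[G(\tau\wedge20)+0.45\,\ell(\tau)^q1_{\{\tau>10\}}\big]\le A_p\,\mathbb E\ell(\tau)^q.$$
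In view of (3.1), $C_p=A_p$.

Now let $p\ge5$, and define
$$m_t=(X_t^*)^2,\qquad r_t=e^{X_t^2-m_t},\qquad y_t=m_t-1+r_t,\qquad h_t=\ell(t)\vee m_t.$$
Then $X_t^2\le y_t\le m_t\le h_t$. On the support of $dm$ we have $r=1$ and $y=m$. Itô's formula therefore gives
$$dy=r\,dt+2Xr\,dW,\qquad\tfrac12d[y]=wr\,dt,\quad\text{where }w=2X^2r\le2y.$$
When $\ell(t)>m_t$, we have $\ell'(t)=e^{-\ell(t)}\le r_t$. Consequently
$$dh=1_{\{\ell>m\}}\ell'\,dt+1_{\{\ell\le m\}}\,dm\le r\,dt+1_{\{h=m\}}\,dm.$$

Itô's formula applies to $U(y_t,m_t,h_t)$. Indeed, $U$ is $C^1$, and $U_{yy}$ is locally bounded and continuous off $\{y=\nu^2h\}$. By the occupation times formula, $d[y]$ does not charge $\{t:y_t=\nu^2h_t\}$, so one may mollify in $y$ and pass to the limit. At the origin, $U$ and the derivatives involved tend to zero because $q>2$. By Lemma 3.5,
$$dU\le(U_h+U_y+wU_{yy})\,r\,dt+(U_m+1_{\{h=m\}}U_h)\,dm+2XrU_y\,dW\le2XrU_y\,dW.$$
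Localization and Lemma 3.5(a) give $\nu^p\,\mathbb Eh_\tau^q\le\mathbb Em_\tau^q$. Since $h_\tau\ge\ell(\tau)$, we conclude that $c_p\ge\nu^p$.

By (3.1), it remains to recall the classical argument [4, 13] that $a_p\le\nu^p$. Let $\tau=\inf\{t:|W_t|=\nu\sqrt{1+t}\}$. Up to time $\tau$, the local martingale $(1+t)^qF(W_t^2/(1+t))$ lies in $[0,(1+t)^q]$, and it vanishes at $\tau$. Thus $\mathbb P(\tau>t)\ge(1+t)^{-q}$, and $\mathbb E\tau^q=\infty$. Since $(W^*_{\tau\wedge n})^p\le\nu^p(1+\tau\wedge n)^q$, applying (1.2) at $\tau\wedge n$ and letting $n\to\infty$ gives $a_p\le\nu^p$. ∎

## 4 Proof of Theorem 2.3

Let $T_s=\inf\{t:|X_t|>s\}$. By symmetry and the strong Markov property, $(T_s)$ has independent increments. The eigenvalue expansion of diffusion hitting times [7] reads
$$\mathbb Ee^{-aT_s}=\prod_{k\ge1}\frac{\lambda_k(s)}{\lambda_k(s)+a},\qquad a\ge0.\tag{4.1}$$
We shall keep only the first factor. For $b>0$, define $s(b)$ by $\lambda_1(s(b))=1/b$.

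**Lemma 4.1.** For all $b>0$, we have $s(b)^2\le\frac54\log(1+b)$.

*Proof.* Write $s=s(b)$ and $m=s^2$. We have $\mathbb ET_s=u(s)$, where $Lu=1$ and $u(0)=u'(0)=0$. Solving in series gives $u(s)=\sum_{k\ge1}\gamma_km^k$, with
$$\gamma_1=1,\qquad\gamma_{k+1}=\frac{2k}{(k+1)(2k+1)}\gamma_k.$$
Thus $\gamma_2=\frac13$, and $\gamma_k\ge(4/5)^k/k!$ for all $k$. By (4.1),
$$b+\sum_{k\ge2}\lambda_k^{-1}=u(s)\ge e^{4m/5}-1+\frac m5+\frac{m^2}{75}.$$
It suffices to bound the sum on the left by $m/5+m^2/75$. Note that $\sum_{k\ge2}\mu_k^{-1}=(1-8/\pi^2)m<0.19m$.

If $m\le3$, then (3.2) gives $\lambda_k\ge(1-m/22)\mu_k$ for $k\ge2$. The sum is then at most $0.19m(1+m/19)\le m/5+m^2/75$.

If $m\ge3$, we use $\mu_k\le\lambda_k+\frac12\le\frac54\lambda_k$ for $k\ge2$. The sum is then at most $0.2375m\le m/5+m^2/75$. ∎

By (4.1), the Lévy measure of $T_s$ is $\sum_k\zeta^{-1}e^{-\lambda_k(s)\zeta}d\zeta$, and each term increases with $s$. We can therefore thin the Poisson process of jumps of $T$, using independent marks, so as to retain the term $k=1$. We reveal the mark of a jump at level $s$ at time $T_s$. Then $W$ remains a Brownian motion in the enlarged filtration.

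Let $J_b\le T_{s(b)}$ be the sum of the retained jumps up to level $s(b)$. The process $J$ has independent increments and jump intensity $b^{-2}e^{-\zeta/b}\,db\,d\zeta$, and $J_b$ is exponential with mean $b$. Define
$$\eta=\inf\{b\ge\tfrac12:J_b>b\}.$$

**Lemma 4.2.** We have $J_\eta=\eta(1+\mathcal E)$, where $\mathcal E$ is a standard exponential variable independent of $\eta$. Moreover,
$$\mathbb P(\eta=\tfrac12)=e^{-1},\qquad\mathbb E\eta^{-1}=\frac2{e-1},\qquad\mathbb E\log(2\eta)=\sum_{n\ge1}\frac1{n\cdot n!}.$$

*Proof.* Jumps larger than $b$ occur at rate $e^{-1}db/b$, so $\eta<\infty$. The first assertion follows from the lack of memory of $J_{1/2}$ and of the jump sizes. The value of $\mathbb P(\eta=\frac12)$ is immediate.

For the moments we use the exponential martingale method, as in [9]. Fix $0<a<2$. The process $(1-ab)e^{aJ_b}$, $b<1/a$, is a martingale with mean one. On $\{\eta>b\}$ it is at most $(1-ab)e$. Stopping at $\eta\wedge b$, letting $b\uparrow1/a$ and averaging over $\mathcal E$, we get $\mathbb E[e^{a\eta};a\eta<1]=1$. For $\gamma>0$, integration against $\gamma a^{\gamma-1}da$ over $(0,2)$ yields
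$$\mathbb E(2\eta)^{-\gamma}=\Big(\gamma\int_0^1t^{\gamma-1}e^t\,dt\Big)^{-1}=\Big(1+\sum_{n\ge1}\frac{\gamma}{(n+\gamma)\,n!}\Big)^{-1}.$$
Now take $\gamma=1$, and take the right derivative at $\gamma=0$. ∎

*Proof of Theorem 2.3.* The stopping time $\tau=T_{s(\eta)}$ satisfies $\tau\ge\eta(1+\mathcal E)$. By Lemma 4.1, $(X^*_\tau)^2\le\frac54\log(1+\eta)$, which is integrable. Hence
$$\mathbb E\ell(\tau)-\mathbb E(X^*_\tau)^2\ge\mathbb E\phi(1+\eta^{-1})-\tfrac14\mathbb E\log\eta,\tag{4.2}$$
where
$$\phi(x)=\mathbb E\log(1+\mathcal E/x)-\tfrac14\log x=\mathbb E(x+\mathcal E)^{-1}-\tfrac14\log x.$$
The function $\phi$ is convex and decreasing. The Cauchy-Schwarz inequality gives
$$\mathbb E(x+\mathcal E)^{-1}\ge\frac{\big(\mathbb E(x+4-\mathcal E)\big)^2}{\mathbb E\big[(x+\mathcal E)(x+4-\mathcal E)^2\big]}=\frac{x+3}{x^2+4x+2}.$$
In particular, $\phi(3)>-0.014$ and $\phi(1.68)>0.275$.

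By Lemma 4.2, $\mathbb E[\eta^{-1}\mid\eta>\frac12]=0.677\ldots<0.68$ and $\mathbb E\log\eta=0.6247\ldots$. Applying Jensen's inequality on $\{\eta>\frac12\}$, we see that the right side of (4.2) is at least
$$-0.014\,e^{-1}+0.275\,(1-e^{-1})-0.157>0.01.$$
Thus $\mathbb E(X^*_\tau)^2<\mathbb E\log(1+\tau)$, and $c_2<1$. ∎

## 5 Proof of Theorem 2.4

A continuous increasing function $f$ on $\mathbb R_+$ is *moderate* if $f(0)=0$ and $f(2x)\le\gamma f(x)$ for some constant $\gamma$. We use two classical facts about such $f$ [11, Chapter IV, Lemma 4.9 and Exercise 4.25].

- Suppose that $V,V'\ge0$ satisfy $\mathbb P(V\ge2\lambda,V'<\delta\lambda)\le\chi(\delta)\mathbb P(V\ge\lambda)$ for all $\delta,\lambda>0$, where $\chi(0+)=0$. Then $\mathbb Ef(V)\le C\,\mathbb Ef(V')$, with $C$ depending only on $f$ and $\chi$.
- For stopping times $\sigma$, the quantities $\mathbb Ef(W^*_\sigma)$ and $\mathbb Ef(\sqrt\sigma)$ are comparable, with constants depending only on $f$.

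The next lemma shows that friction gives a definite gain for every exponent.

**Lemma 5.1.** For any $p>0$ there exists $\varepsilon\in(0,1)$ such that, for all bounded stopping times $\sigma$,
$$\mathbb E(X^*_\sigma)^p\le A_p\,\mathbb E\big[\sigma^q\big(1-\varepsilon(\sigma\wedge1)\big)\big].$$

*Proof.* Let $B=\int\operatorname{sgn}(X)\,dW$ and $\rho_t=B_t-\inf_{s\le t}B_s$. By Lévy's theorem, $\rho$ is a reflected Brownian motion. Giving independent random signs to its excursions produces a Brownian motion in an enlarged filtration. So (1.2) and its moderate version apply to $\rho^*$.

Let $H_t=\sup_{r<s\le t}|B_s-B_r|/(s-r)^{1/4}$. This process is continuous and increasing, and the seminorm is subadditive over adjacent intervals. The strong Markov property and scaling therefore give
$$\mathbb P(H_\sigma\ge2\lambda,\ \sigma^{1/4}<\delta\lambda)\le\mathbb P(H_1\ge1/\delta)\,\mathbb P(H_\sigma\ge\lambda).$$
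Estimates of this kind go back to Barlow and Yor [1]. For the moderate function $f(x)=x^p(x^2\wedge1)$, we obtain
$$\mathbb Ef(H_\sigma^2)\le C\,\mathbb Ef(\sqrt\sigma)\le C'\,\mathbb Ef(\rho^*_\sigma).\tag{5.1}$$

If $t_0$ is the last zero of $X$ before $t$, then Tanaka's formula gives
$$\rho_t\ge B_t-B_{t_0}=|X_t|+\int_{t_0}^t|X_s|\,ds.$$
On $\{\sigma>0\}$, choose $t\le\sigma$ with $|X_t|=X^*_\sigma$, and let $t-\Delta$ be the last earlier time at which $|X|=X^*_\sigma/2$. Then
$$\rho^*_\sigma\ge(1+\Delta/2)X^*_\sigma,\qquad X^*_\sigma/2\le B_t-B_{t-\Delta}\le H_\sigma\Delta^{1/4}.$$
So either $X^*_\sigma\le\rho^*_\sigma/2$ or $\Delta\ge(\rho^*_\sigma/(4H_\sigma))^4$. In both cases, with $c>0$ depending only on $p$,
$$(\rho^*_\sigma)^p-(X^*_\sigma)^p\ge c\,(\rho^*_\sigma)^p\big((\rho^*_\sigma/H_\sigma)^4\wedge1\big).$$
Let $N\ge1$. Distinguishing whether or not $H_\sigma^2\le N\rho^*_\sigma$, we get
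$$f(\rho^*_\sigma)\le c^{-1}N^2\big[(\rho^*_\sigma)^p-(X^*_\sigma)^p\big]+N^{-p}f(H_\sigma^2).$$
Take expectations and choose $N$ so large that, by (5.1), the last term is absorbed on the left. Using (5.1) once more, we find $c'>0$ such that
$$\mathbb E(\rho^*_\sigma)^p-\mathbb E(X^*_\sigma)^p\ge c'\,\mathbb E[\sigma^q(\sigma\wedge1)].$$
Since $\mathbb E(\rho^*_\sigma)^p\le A_p\mathbb E\sigma^q$, the lemma follows. ∎

*Proof of Theorem 2.4.* The function $g_\beta(t)$ is continuous and decreasing in $\beta$. By (3.1), the set $\{\beta:C_p(\beta)=A_p\}$ is therefore a relatively closed initial segment of $(0,\infty)$, and $\{\beta:c_p(\beta)=a_p\}$ is a relatively closed final segment.

Neither set is all of $(0,\infty)$. Taking $\tau=1$ shows that $C_p(\beta)\to\infty$ as $\beta\to\infty$. Taking $\tau=t\to\infty$ and using (1.3) shows that $c_p(\beta)\le C_p\beta^q$.

It remains to prove that both sets are nonempty. We use the formula $g_\beta=\beta^{-1}\log(1-\beta+\beta e^\ell)$. As a function of $\ell$, it vanishes at zero, and it is convex for $\beta<1$ and concave for $\beta>1$. Hence $g_\beta/\ell$ increases in $t$ in the first case and decreases in the second.

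*The upper constant.* Take $\varepsilon$ from Lemma 5.1. Choose $R\ge10$ with $K_p\ell(R)^q<\frac\varepsilon2A_pR^q$. For all sufficiently small $\beta$, we then have
$$K_p\ell^q\le\tfrac\varepsilon2A_p\,g_\beta^q\ \text{ on }[R,\infty),\qquad g_\beta(t)^q\ge t^q\big(1-\tfrac\varepsilon2(t\wedge1)\big)\ \text{ on }[0,2R].$$
The second bound, Lemma 5.1 and the inequality $1-x\le(1-x/2)^2$ give
$$\mathbb E(X^*_{\tau\wedge2R})^p\le A_p\,\mathbb E\big[g_\beta(\tau)^q\big(1-\tfrac\varepsilon21_{\{\tau>R\}}\big)\big].$$
Lemma 3.2 and the first bound now give $C_p(\beta)\le A_p$.

*The lower constant.* Let $0<T\le1$ and $\sigma=\tau\wedge T$. By (1.1), $W^*_\sigma\le(1+\sigma)X^*_\sigma$. Hence
$$(X^*_\tau)^p\ge(1-\sigma)(X^*_\sigma)^p+\sigma(X^*_\tau)^p\ge\big(1-(p+1)\sigma\big)(W^*_\sigma)^p+T(X^*_\tau)^p1_{\{\tau>T\}}.$$
Hölder's inequality and (1.2) with exponent $p+2$ give $(p+1)\mathbb E[\sigma(W^*_\sigma)^p]\le K\,\mathbb E\sigma^{q+1}$, where $K$ depends only on $p$. The Ornstein-Uhlenbeck process $X_{T+t}-e^{-t}X_T$ is bounded in absolute value by $2X^*_{T+t}$. Applying (1.3) to it at the stopping time $(\tau-T)_+$, we obtain $\mathbb E(X^*_\tau)^p\ge\mathbb E\psi(\tau)$, where
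$$\psi(t)=a_p(t\wedge T)^q-K(t\wedge T)^{q+1}+2^{-p}c_pT\,\ell\big((t-T)_+\big)^q.$$

Fix $T$ with $KT\le a_p/2$. There is $c>0$ such that $(\ell(x)/x)^q\le\max(\frac12,1-cx)$ for all $x>0$. Thus $a_pg_\beta^q\le\psi$ on $[0,T]$ as soon as $\beta\ge K/(ca_p)$. On $[T,\infty)$, the ratio $\psi/\ell^q$ is bounded away from zero, while $g_\beta/\ell\le g_\beta(T)/\ell(T)\to0$ as $\beta\to\infty$. So for large $\beta$ we have $a_pg_\beta^q\le\psi$ everywhere, and $c_p(\beta)\ge a_p$. ∎
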